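# A Short Analysis of Local Search for Red-Blue Median

Claude

*Autonomous unpublished manuscript*

**Abstract** Hajiaghayi, Khandekar and Kortsarz proved that local search, exchanging at most one facility of each color at a time, approximates the metric *red-blue median* problem within an unspecified constant. We give a short, self-contained proof of their theorem with the constant 9. We partition the facilities of a local and a global optimum into test swaps, give each swap weight 1, 2 or 3, and add the resulting inequalities client by client.

One further averaging step lowers the constant to 7, which matches a lower bound of Friggstad and Zhang. Both upper bounds also hold for the *prize-collecting* version of the problem.

**Keywords** facility location · red-blue median · local search · locality gap

## 1 Introduction

An instance of the *red-blue median problem* consists of finite sets of clients $\mathcal C$, red facilities $\mathcal R$ and blue facilities $\mathcal B$ in a metric space with distance $d$. The sets $\mathcal R$ and $\mathcal B$ are disjoint. We are also given integer budgets $0\le k_r\le|\mathcal R|$ and $0\le k_b\le|\mathcal B|$ with $k=k_r+k_b\ge1$. The task is to open a set $S$ of at most $k_r$ red and at most $k_b$ blue facilities that minimizes

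$$\mathbf{cost}(S)=\sum_{j\in\mathcal C}d(j,S),\qquad\text{where } d(j,S)=\min_{i\in S}d(j,i).$$

Opening more facilities never increases the cost, so by a *solution* we mean a set that meets both budgets exactly. In the *prize-collecting* version, each client $j$ has a penalty $p_j\ge0$ and contributes $\min\{d(j,S),p_j\}$ to the cost.

### 1.1 Related results

Hajiaghayi, Khandekar and Kortsarz [4] introduced the problem, which contains $k$-median as the case $k_b=0$. The more general matroid median problem admits constant factor approximations by linear programming [5], with ratios 8 [7] and $7.081+\epsilon$ [6].

**Local search based approaches.** Arya et al. [1] showed that single swaps give a 5-approximation for $k$-median, and Gupta and Tangwongsan [3] simplified the analysis. The main theorem of [4] states that one swap per color gives a constant factor for red-blue median. Its proof grows blocks of unbounded size by an iterative procedure, derives four swap inequalities, and combines them differently for four types of blocks.

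The closest later work is that of Friggstad and Zhang [2]. They prove a ratio of $5+O(1/\sqrt p)$ for $p$ swaps per color, using a two-stage decomposition and a case analysis on block sizes. They also show that the ratio for $p=1$ is no better than 7.

Z. Zhang et al. [8] obtain $9+\epsilon$ for the prize-collecting version by a local search analysis that arranges swaps in layers. A constant number of swaps also suffices for a variant with lower bounds on any fixed number of colors [9]. We describe [8] from memory and [9] from its abstract. Our detailed comparison of proofs is with [4] and [2].

### 1.2 Our results

Two solutions are *neighbors* if one arises from the other by replacing at most one red facility with a red one and at most one blue facility with a blue one. The algorithm of [4] is the following.

> 1. Choose any solution $S$.
> 2. As long as $S$ has a cheaper neighbor, replace $S$ by such a neighbor.
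> 3. Return $S$.

A solution with no cheaper neighbor is *locally optimal*. Section 2 proves the main theorem of [4] in the following explicit form.

**Theorem 1** *In every instance of the metric red-blue median problem, a locally optimal solution costs at most 9 times the optimum.*

The remaining two results are short additions to that proof.

**Theorem 2** *The factor 9 in Theorem 1 can be replaced by 7, and by no smaller constant.*

The lower bound in Theorem 2 is quoted from [2]. To our knowledge, the matching upper bound is new.

**Theorem 3** *In the metric prize-collecting red-blue median problem, with arbitrary nonnegative penalties, a locally optimal solution costs at most 7 times the optimum.*

### 1.3 An overview of our techniques

Let $S$ be locally optimal and let $O$ be optimal. As in [3], map each $o\in O$ to its nearest facility $\eta(o)\in S$. As in [4, 2], whenever a test swap closes a facility of $S$, it also opens the nearest facility of $O$ mapped to it, if there is one. The rerouting bounds in Lemma 2 are taken from these papers.

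The difficulty comes from a swap that closes $\eta(o)$ without opening $o$. A client of $o$ may then lose an amount comparable to its cost in $S$. The remedy in [4, 2] is to cancel this loss with additional swaps that open $o$, and the layers of [8] are similar in spirit.

Our contribution is to organize the whole cancellation by one rule: *the swap that opens $o$ either closes $\eta(o)$ itself or has a larger weight than the swap that does.* We find a partition of $S\cup O$ into swaps that obeys this rule with weights at most 3. The earlier proofs keep $o$ in the same block as $\eta(o)$, which makes blocks large and requires a separate system of swaps for each type of block. We drop that requirement. Each of our blocks is a single swap, and only two blocks matter to any client.

### 1.4 Future work

Our construction of the weights uses the fact that there are only two colors. We do not settle whether one swap per color suffices for a fixed number of colors greater than two.

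## 2 Proof of Theorem 1

Fix a locally optimal solution $S$ and an optimal solution $O$. We regard $S$ and $O$ as disjoint, treating a common facility as two copies at distance zero. For a client $j$, write $S_j=d(j,S)$ and $O_j=d(j,O)$. All ties are broken arbitrarily, once and for all.

**Definition 1 (links and free facilities)** For $o\in O$, let $\eta(o)$ be the facility of $S$ nearest to $o$. For $s\in S$ with $\eta^{-1}(s)\ne\emptyset$, let $\mu(s)$ be the member of $\eta^{-1}(s)$ nearest to $s$, and call $\{s,\mu(s)\}$ a *link*. A facility of $S\cup O$ that lies in no link is *free*.

Distinct links are disjoint. A facility $s\in S$ is free exactly when $\eta^{-1}(s)=\emptyset$.

**Definition 2 (blocks)** A *block* is a nonempty set $X\subseteq S\cup O$ that contains, in each color, either no facility or exactly one facility of $S$ and one of $O$. Its *swap* closes $X\cap S$ and opens $X\cap O$, which produces the symmetric difference $S\triangle X$.

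### 2.1 The blocks

**Lemma 1** *The set $S\cup O$ can be partitioned into blocks $X$ with weights $w(X)\in\{1,2,3\}$ so that:*

1. *Every link is contained in a block.*
2. *If $o\in O$ lies in a block $Y$ and $\eta(o)$ lies in a different block $X$, then $w(X)<w(Y)$.*

*Proof* We form the blocks in three steps.

*Step 1.* Make each link whose two members have the same color a block. Call any other link red or blue according to the color of its member in $S$. While an unused red link and an unused blue link both exist, make their union a block. All these blocks get weight 1.

By symmetry between the colors, assume that the unused links are all red. Write them as $\{s_i,\mu(s_i)\}$ for $1\le i\le m$, where $m\ge0$, each $s_i$ is red and each $\mu(s_i)$ is blue. In each color, $S$ and $O$ have equally many unused facilities. Hence

$$\begin{aligned}\#\{\text{free red in }O\}&=m+\#\{\text{free red in }S\},\\ \#\{\text{free blue in }S\}&=m+\#\{\text{free blue in }O\}.\end{aligned}\tag{1}$$

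*Step 2.* By (1), we can complete the unused links to disjoint blocks

$$X_i=\{s_i,\ \mu(s_i),\ r_i,\ b_i\},$$

where $r_i\in O$ is free and red and $b_i\in S$ is free and blue. The $b_i$ are chosen arbitrarily, and the $r_i$ as follows.

- First, for every $i$ such that $\eta^{-1}(s_i)$ contains a red facility, let $r_i$ be such a facility and set $w(X_i)=1$. These $r_i$ are distinct, and they are free because $\mu(s_i)$ is blue.
- Then, for every other $i$, choose any unused free red $r_i\in O$ and set $w(X_i)=2$.

*Step 3.* Only free facilities remain, and in each color there are equally many in $S$ and in $O$. Pair them into two-element blocks of weight 3.

Property 1 holds by construction. For property 2, note that $w(X)\le2$, because $\eta(o)$ belongs to a link. So we are done if $w(Y)=3$.

Suppose that $w(Y)\le2$. The facility $o$ is free, since otherwise it would be linked to $\eta(o)$ and lie in $X$. Thus $o=r_i$ and $Y=X_i$ for some $i$. Since $\eta(r_i)\ne s_i$, we have $w(Y)=2$. Now $\eta(o)$ has the red preimage $o$, whereas no facility of $S$ in a block of weight 2 has a red preimage. Therefore $w(X)=1$. □

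### 2.2 The swaps

For a block $X$ of this partition and a client $j$, let $\Delta_j(X)=d(j,S\triangle X)-S_j$. Local optimality gives

$$\sum_{j\in\mathcal C}\Delta_j(X)\ge0.\tag{2}$$

(If the swap opens a copy of a facility already in $S$, omit the exchange in that color. The result is a neighbor of $S$ that includes every location of $S\triangle X$, so (2) still holds.)

**Lemma 2** *Let $X$ be a block of the partition. Let $j$ be a client whose nearest facilities in $S$ and $O$ are $s$ and $o$.*

- (a) *If $s\notin X$, then $\Delta_j(X)\le0$.*
- (b) *If $o\in X$, then $\Delta_j(X)\le O_j-S_j$.*
- (c) *If $\eta(o)\notin X$, then $\Delta_j(X)\le2O_j$.*
- (d) *If $\eta(o)\in X$, then $\Delta_j(X)\le3O_j+S_j$. If moreover $s=\eta(o)$, then $\Delta_j(X)\le O_j+S_j$.*

*Proof* For (a) and (b), serve $j$ by $s$ and by $o$, respectively. Put $t=\eta(o)$. The definitions of $\mu$ and $\eta$ and the triangle inequality give

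$$d(t,\mu(t))\le d(t,o)\le d(s,o)\le O_j+S_j,\qquad d(j,t)\le O_j+d(o,t)\le2O_j+S_j.$$

For (c), serve $j$ by $t$. For (d), property 1 shows that the swap opens $\mu(t)$, and $d(j,\mu(t))\le d(j,t)+O_j+S_j$. Here $d(j,t)\le2O_j+S_j$ in general, and $d(j,t)=S_j$ if $s=t$. □

### 2.3 Putting everything together

Define $T_j=\sum_X w(X)\Delta_j(X)$, where the sum runs over all blocks of the partition. By (2),

$$\sum_{j\in\mathcal C}T_j\ge0.\tag{3}$$

**Proof of Theorem 1.** Fix a client $j$ with nearest facilities $s\in S$ and $o\in O$. Let $X$ be the block of $s$ and $Y$ the block of $o$. By (a), every other block makes a nonpositive contribution to $T_j$. If $X\neq Y$, then (a) and (b) give $\Delta_j(Y)\le\min\{0,O_j-S_j\}$, and so

$$w(Y)\Delta_j(Y)\le c\,(O_j-S_j)\qquad\text{whenever }0\le c\le w(Y).\tag{4}$$

*Case 1. $X=Y$.* By (b),
$$T_j\le w(Y)(O_j-S_j)\le3O_j-S_j.$$

*Case 2. $X\ne Y$ and $\eta(o)\notin X$.* By (c), and by (4) with $c=1$,
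$$T_j\le3\cdot2O_j+(O_j-S_j)=7O_j-S_j.$$

*Case 3. $X\ne Y$ and $\eta(o)\in X$.* Property 2 gives $w(X)+1\le w(Y)\le3$. By (d), and by (4) with $c=w(X)+1$,
$$T_j\le w(X)(3O_j+S_j)+(w(X)+1)(O_j-S_j)=(4w(X)+1)\,O_j-S_j\le9O_j-S_j.$$

Thus $T_j\le9O_j-S_j$ for every client, and (3) yields $\mathbf{cost}(S)\le9\,\mathbf{cost}(O)$. □

## 3 Proof of Theorem 2

We average over choices that Lemma 1 left arbitrary. Random choices of the facility to close are also used in [2].

Fix one outcome of the construction, and let $F$ be the set of free blue facilities of $S$. For a permutation $\pi$ of $F$, replace each $b\in F$ in its block by $\pi(b)$, keeping the weights. The construction does not distinguish between members of $F$, so the new partition is also a possible outcome, and all of Section 2 applies to it. We show that, for each client $j$, the average of $T_j$ over all $\pi$ is at most $7O_j-S_j$.

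Use the notation of Section 2.3. The bounds there can exceed $7O_j-S_j$ only in Case 3 with $w(X)=2$, and then $w(Y)=3$. If in addition $s=\eta(o)$, the second part of (d) gives

$$T_j\le2(O_j+S_j)+3(O_j-S_j)=5O_j-S_j.$$

The only remaining possibility is that $X=X_i$ has weight 2, with $\eta(o)=s_i$ and $s=b_i$, and that $w(Y)=3$. Call such a permutation $\pi$ *exceptional* for $j$.

In this situation $o$ is blue, because $s_i$ has no red preimage. Hence $Y=\{b,o\}$ for some $b\in F$. Exchanging $s$ and $b$ gives a permutation $\pi'$ under which $s$ and $o$ share a block. So $\pi'$ is not exceptional, and Case 1 gives $T_j\le3O_j-S_j$ under $\pi'$. We can recover $\pi$ from $\pi'$ by exchanging $s$ with the member of $F$ in the block of $\eta(o)$.

The exceptional permutations are therefore matched with distinct nonexceptional ones. On each matched pair, the average of $T_j$ is at most

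$$\tfrac12\big[(9O_j-S_j)+(3O_j-S_j)\big]=6O_j-S_j.$$

Every unmatched permutation has $T_j\le7O_j-S_j$. Averaging (3) over $\pi$ now gives $\mathbf{cost}(S)\le7\,\mathbf{cost}(O)$.

For the lower bound, we use Theorem 3 of [2]. It states that for all integers $1\le p\le\ell/2$, some instance has a solution that is locally optimal under $p$ swaps per color and costs at least $5+\frac2p-\frac{10p}{\ell+1}$ times the optimum. Take $p=1$ and let $\ell\to\infty$. □

**Running time.** The usual threshold rule [1] makes the algorithm polynomial. Fix $0<\epsilon<1$, and accept a move only if it saves more than $\frac{\epsilon}{3k}\mathbf{cost}(S)$. For rational input, the number of moves is polynomial in the input length and $1/\epsilon$. At termination, (2) holds with right side $-\frac{\epsilon}{3k}\mathbf{cost}(S)$. The weights sum to at most $3k$, so (3) holds with right side $-\epsilon\,\mathbf{cost}(S)$. The approximation ratio is therefore at most $7/(1-\epsilon)$.

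## 4 Proof of Theorem 3

We use the standard device of truncating distances. Let $S$ be locally optimal and $O$ optimal for the prize-collecting objective. Define $\eta$, $\mu$, the blocks and each client's nearest facilities using $d$, as before. For a client $j$, put

$$d_j(x,y)=\min\{d(x,y),p_j\},$$

and define $S_j$, $O_j$ and $\Delta_j$ using $d_j$ in place of $d$. Then $\sum_jS_j$ and $\sum_jO_j$ are the prize-collecting costs of $S$ and $O$, and (2) holds.

The function $d_j$ satisfies the triangle inequality. It is also a nondecreasing function of $d$, so a nearest facility under $d$ is a nearest facility under $d_j$. The proof of Lemma 2 uses only these two facts about distances, so the lemma holds for $j$ with $d_j$. Sections 2.3 and 3 bound $T_j$ for one client at a time and apply unchanged. Hence $\sum_jS_j\le7\sum_jO_j$. □
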